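# Short Proofs of the Runtime Bounds for Deciding the Safety of States in Fully Observable Non-deterministic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding faults in a learned policy requires deciding whether a state of a non-deterministic task has a policy that avoids failure forever. Schmalz and Jain (2026) separate two approaches to this problem, on tasks with $n$ states, $m$ state-action pairs and at most $b$ outcomes per action. TarjanSafe takes $\Omega(2^m)$ time in the worst case. The policy-iteration algorithms nPI and iPI take $O(bmn)$ time, and their best case is proportional to the size of a smallest safe policy. We give short, self-contained proofs of these bounds. For TarjanSafe, as they present it, a complete graph suffices and forces $(m-2)!$ calls. For nPI and iPI we first correct one line each: as printed, nPI can answer wrongly and iPI can run forever. The worst-case bound for iPI then follows by counting alone, and the bound for nPI needs one further inequality.

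## 1 Introduction

A learned policy may steer an agent from a state where failure was avoidable into one where it is not. Jain et al. (2025) locate such decisions in fully observable non-deterministic (FOND) tasks by asking which states are **safe**, and they answer this question with a depth-first search (DFS) called TarjanSafe. The main result of Schmalz and Jain (2026) (henceforth SJ) is that TarjanSafe can take exponential time, whereas policy iteration is polynomial and, in its best case, only traverses a smallest safe policy.

SJ obtain the lower bound from a layered task and a case analysis of how the recursion can stop. For the upper bound they analyse a naïve algorithm, nPI. They follow a path of an unsafe policy to a place where the value function changes, and use greediness to force an update there. The bound for their improved algorithm, iPI, is asserted by analogy.

In this paper we shorten both halves. For TarjanSafe we use a complete graph, in which every state behaves alike. This gives the stated $\Omega(2^m)$, while SJ's task has only $2^{m/2-1}$ paths. For iPI we delete one assignment, after which the algorithm repeats only if it has found a new unsafe state. Its bound then needs no path argument, greedy policy, $Q$-value or comparison with nPI. The deletion affects only runs that would otherwise never halt. For nPI we inspect only a pass in which no value changes.

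The underlying ideas are old. Counting rounds by value changes is the standard analysis of round-robin fixed-point iteration (see Amato et al. 2016). Repeating a DFS while keeping its refutations appears in Fernandez and Mounier (1991), and in planning in Find-and-Revise and LDFS (Bonet and Geffner 2003, 2006). It is folklore that a DFS which remembers only its current path takes factorial time on a complete graph. Other forward-search algorithms solve the safety problem in linear time (Liu and Smolka 1998; Cassez et al. 2005), but they need dependency lists with accompanying invariants, and their analyses do not bound nPI or iPI. Our proofs invoke none of these results.

We contribute a simpler and stronger lower bound for TarjanSafe, a direct proof of the bounds for the corrected nPI and iPI, and counterexamples showing that corrections are needed.

## 2 Background

We use SJ's formalism. A **state-avoiding FOND task** $\Theta=\langle S,A,\mathcal T,s_I,S_f\rangle$ consists of

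- a finite set $S$ of states, including the initial state $s_I$,
- a finite non-empty set $A(s)$ of actions for each state $s$,
- a non-empty set $\mathcal T(s,a)\subseteq S$ of **outcomes** for each $a\in A(s)$,
- a non-empty set $S_f\subseteq S$ of **fail states**.

A **policy** $\pi$ chooses an action $\pi(s)\in A(s)$ in every state it reaches. Its **envelope** from $s$ is the set of states reachable from $s$ under these choices, including $s$. We start from $s_I$ unless stated otherwise. The envelope and the chosen transitions form the **policy graph**. A policy is **safe** from $s$ if its envelope from $s$ has no fail state. The state $s$ is **safe** if such a policy exists, and **unsafe** otherwise.

## 3 Algorithms

Let $n=|S|$ and $b=\max_{s,a}|\mathcal T(s,a)|$. As in SJ's analysis, $m$ counts actions separately for each state, so $m=\sum_s|A(s)|\ge n$. If $s_I$ is safe, $\pi_{\text{min-safe}}$ is a safe policy with a smallest envelope, and $|\pi_{\text{min-safe}}|$ is the size of that envelope. The best case is the least runtime over inputs with a given value of $|\pi_{\text{min-safe}}|$.

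We charge unit time for a table access, a fail-state test, or generating the next action or outcome. Tables store only the entries that differ from their initial values, so initialisation takes constant time. Tab. 1 lists what we prove.

| | Best case ($s_I$ safe) | Worst case |
|---|---|---|
| TarjanSafe (alg. 1) | not analysed here | $\Omega((m-2)!)$, hence $\Omega(2^m)$ |
| corrected nPI (alg. 2) and iPI (alg. 3) | $\Theta(\lvert\pi_{\text{min-safe}}\rvert)$ | $O(bmn)$ |

*Table 1: The bounds of thms. 1, 3 and 4.*

### 3.1 TarjanSafe

Alg. 1 condenses SJ's presentation of TarjanSafe. It is called on $s_I$ with an empty stack and no labels.

**Algorithm 1: TarjanSafe**

```
rec-TarjanSafe(s):
1  if s ∈ S_f or s is labelled unsafe: return false
2  if s is labelled safe: return true
3  idx ← size of stack;  push s;  low[s] ← idx
4  for a ∈ A(s), until an action completes with no call returning false:
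5      for t ∈ T(s,a), until a call returns false:
6          if t is on the stack: low[s] ← min(low[s], low[t])
7          else: call rec-TarjanSafe(t)
8  if every action had a call returning false: label s unsafe
9  else if low[s] = idx: label s safe
10 pop s;  return (s is not labelled unsafe)
```

**Theorem 1.** *For every $m\ge2$ there is a task with $m$ state-action pairs and $b=m-1$ on which alg. 1 makes at least $(m-2)!$ calls. In particular, its worst case is $\Omega(2^m)$.*

*Proof.* Take $m-1$ non-fail states, including $s_I$, and give each a single action whose outcomes are all $m-1$ of them. Add one unreachable fail state with a self-loop.

No call returns false. Every expanded state $s\ne s_I$ finds its outcome $s_I$ on the stack, so it ends with $\mathit{low}[s]=0<\mathit{idx}$ and is never labelled. Each call therefore recurses on all outcomes that are off the stack. So there is one call for each simple path from $s_I$, and there are at least $(m-2)!$ such paths. ∎

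The bound $\Omega(2^m)$ also holds with bounded branching. Take blocks $B_1,\dots,B_r$ of four states each, let $B_0=\{s_I\}$ and $B_{r+1}=\emptyset$, and give each state of $B_i$ one action with outcomes $\{s_I\}\cup B_i\cup B_{i+1}$. With the unreachable fail state, $m=4r+2$ and $b\le9$. The same proof applies, and there are at least $(4!)^r\ge2^{m-2}$ simple paths.

### 3.2 Policy Iteration (PI)

Both PI algorithms maintain a function $V:S\to\{0,1\}$, and we call $s$ **marked** if $V(s)=1$. We write $Q(s,a)=\max_{t\in\mathcal T(s,a)}V(t)$. A **pass** is one iteration of the main loop. The algorithm nPI takes an initial policy $\pi_{\text{init}}$, and iPI takes an ordering of each $A(s)$.

**Algorithm 2: nPI, corrected in line 4**

```
1  V ← indicator of S_f;  π ← π_init
2  repeat:
3      E ← envelope of π, in DFS post-order
4      for s ∈ E \ S_f:  V(s) ← min over a ∈ A(s) of Q(s,a)
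5      flag ← (some state of E is marked)
6      if not flag or V(s_I) = 1: return V(s_I)
7      rebuild π forwards from s_I, choosing π(s) to minimise Q(s,·)
```

**Algorithm 3: iPI, corrected in line 6**

```
1  V ← indicator of S_f
2  repeat:
3      seen ← ∅;  flag ← false
4      rec-iPI(s_I)
5      if not flag or V(s_I) = 1: return V(s_I)

rec-iPI(s):
6  if V(s) = 1: return unsafe
7  if s ∈ seen: return maybe-safe
8  add s to seen
9  for a ∈ A(s), in the given order:
10     call rec-iPI(t) for every t ∈ T(s,a)
11     if none of these calls returned unsafe: return maybe-safe
12 V(s) ← 1;  flag ← true;  return unsafe
```

SJ's nPI also applies line 4 to fail states, and their iPI also raises the flag in line 6. Appendix A explains both corrections.

Both algorithms obey the following rule.

> **(M)** A non-fail state becomes marked only when each of its actions has a marked outcome.

For nPI, this is what $\min_aQ(s,a)=1$ says. For iPI, it holds because a call returns *unsafe* only if its state is marked. Marks are also permanent. iPI never erases one. In nPI, the first state to lose its mark would still have the marked outcomes given by (M), so line 4 would assign it 1.

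**Theorem 2.** *If alg. 2 or alg. 3 returns 1, then $s_I$ is unsafe. If it returns 0, then its last pass has visited the whole envelope of a safe policy.*

*Proof.* A safe state is not a fail state, and it has an action whose outcomes are all safe. By (M), no safe state can be the first safe state to be marked. So safe states are never marked, which proves the first claim.

If 0 is returned, the flag is false. For nPI, the envelope $E$ then has no marked state, and hence no fail state. For iPI, the last pass never reached line 12. So every state in `seen` completed its expansion in line 11, with an action whose outcomes all lie in `seen`. This set contains $s_I$ and no fail state, so these actions form a safe policy whose envelope lies in it. ∎

**Theorem 3.** *When $s_I$ is safe, the best case of algs. 2 and 3 is $\Theta(|\pi_{\text{min-safe}}|)$.*

*Proof.* By thm. 2, no run can halt before visiting $|\pi_{\text{min-safe}}|$ states.

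Conversely, let $\pi_{\text{init}}$, or the first action of each ordering, agree with $\pi_{\text{min-safe}}$. The first pass traverses this policy's graph, meets no marked state, and returns. Its time is linear in the size of that graph; in nPI we evaluate the minimum starting with $\pi(s)$ and stop at the first 0. This is $O(|\pi_{\text{min-safe}}|)$ whenever the graph has linearly many edges, for example when $b$ is bounded or the graph is a tree with self-loops at its leaves. ∎

We now come to the worst case, whose proof uses neither thm. 2 nor thm. 3.

**Theorem 4.** *On every task, and for every initial policy or action ordering, algs. 2 and 3 halt within $O(bmn)$ time.*

*Proof.* A pass examines each transition $O(1)$ times, so it costs $O(bm)$. At most $n$ passes mark a new state. It therefore suffices to show that any pass after the first which marks nothing new is the last.

In iPI, such a pass never raises the flag, so the algorithm returns.

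In nPI, $V$ is unchanged since $\pi$ was built. Thus for all $s\in E$ and $t\in\mathcal T(s,\pi(s))$,

$$V(s)\;\ge\;\min_{a\in A(s)}Q(s,a)\;=\;Q(s,\pi(s))\;\ge\;V(t),$$

where the first step is line 4, or $V(s)=1$ for a fail state. Hence $V(s_I)=\max_{s\in E}V(s)$, and the test in line 6 succeeds whether this value is 0 or 1. ∎

The last paragraph is the contrapositive of SJ's progress argument, so for nPI our gain is modest: $V$ is fixed throughout, and we never need to track it during a sweep. For iPI, no progress argument remains at all.

## 4 Conclusion

SJ's separation comes down to two counts. On a complete graph, TarjanSafe labels nothing until it finishes, so it makes one call per simple path. The corrected PI algorithms keep their marks and stop when they gain no new one, so they make $O(n)$ passes of linear cost.

## A Are the Corrections Necessary?

Both examples concern the pseudocode in SJ's technical report (their algs. 3 and 4). We make no claim about their implementation.

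**The printed nPI can answer wrongly.** Take two states, $s_I$ and a fail state $f$, each with a single action leading to the other. The post-order sweep updates $f$ first and sets $V(f)\gets V(s_I)=0$. No mark is left, so the algorithm returns 0 although $s_I$ is unsafe. If fail states have only self-loops, updating them has no effect, and the printed nPI agrees with alg. 2.

**The printed iPI can run forever.** Give $s_I$ a first action leading to a fail state and a second action leading to $s_I$. Every pass tries the first action, meets the fail state and raises the flag. It then accepts the second action and leaves $V(s_I)=0$. The exit test never succeeds, so no worst-case bound holds for the printed version.

**The correction to iPI loses nothing.** Fix the orders of actions and outcomes. The flag is read only in the exit test, and the printed version raises it whenever alg. 3 does. So the two versions perform the same passes until alg. 3 returns. If the printed version does not return at that point, then $V(s_I)=0$ and the pass marked nothing new. Its next pass starts from the same $V$ and is identical, as is every later one. Thus, whenever the printed iPI halts, it has the same passes and the same answer as alg. 3, and thm. 4 bounds its runtime too.

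## References

Amato, G.; Scozzari, F.; Seidl, H.; Apinis, K.; and Vojdani, V. 2016. Efficiently Intertwining Widening and Narrowing. *Science of Computer Programming*, 120. arXiv:1503.00883.

Bonet, B.; and Geffner, H. 2003. Faster Heuristic Search Algorithms for Planning with Uncertainty and Full Feedback. In *Proc. IJCAI*.

Bonet, B.; and Geffner, H. 2006. Learning Depth-First Search: A Unified Approach to Heuristic Search in Deterministic and Non-Deterministic Settings, and Its Application to MDPs. In *Proc. ICAPS*, 142–151.

Cassez, F.; David, A.; Fleury, E.; Larsen, K. G.; and Lime, D. 2005. Efficient On-the-Fly Algorithms for the Analysis of Timed Games. In *Proc. CONCUR*.

Fernandez, J.-C.; and Mounier, L. 1991. "On the Fly" Verification of Behavioural Equivalences and Preorders. In *Proc. CAV*.

Jain, C.; Sherbakov, D.; Vinzent, M.; Steinmetz, M.; Davis, J.; and Hoffmann, J. 2025. Policy Safety Testing in Non-Deterministic Planning: Fuzzing, Test Oracles, Fault Analysis. https://fai.cs.uni-saarland.de/jain/papers/ripl25_fault_analysis.pdf.

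Liu, X.; and Smolka, S. A. 1998. Simple Linear-Time Algorithms for Minimal Fixed Points. In *Proc. ICALP*.

Schmalz, J.; and Jain, C. 2026. Algorithms for Deciding the Safety of States in Fully Observable Non-deterministic Problems: Technical Report. arXiv:2603.15282. Short version in *Proc. ICAPS*, doi:10.1609/icaps.v36i1.42858.
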